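# How Far the Equivalence of the 1-ANT and the (1+1) EA Extends

Claude

*Autonomous unpublished manuscript*

## Abstract

Neumann and Witt showed that their ant colony algorithm 1-ANT has the same runtime distribution as the (1+1) EA if its evaporation factor $\rho$ is at least $\rho^*=(n-2)/(3n-2)$. We show that this threshold cannot be lowered by any inverse-polynomial amount, even if only the distinction between polynomial and exponential runtime is to be preserved. More generally, fix $\rho_0>0$ and take any two subsets of $[\rho_0,\rho^*]$ at inverse-polynomial distance. We construct a function on which, with high probability, the runtime is polynomial for every $\rho$ in the first set and $n^{\Omega(n)}$ for every $\rho$ in the second.

We also determine, up to a polylogarithmic factor, how long a run must be for a separation from the (1+1) EA to be possible. For every constant $0<\rho<1/3$, all high-probability runtime bounds of order $o(n^2)$ transfer between the two algorithms, on every function. In contrast, either algorithm can succeed in time $O(n^2\log^{12}n)$ while the other needs time $n^{\Omega(n)}$.

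## 1 Introduction

Runtime analyses of randomized search heuristics usually deal with one algorithm and one class of functions at a time. Theorems that carry results from one heuristic to another on all functions are therefore valuable, and it is worth knowing their exact scope.

For Ant Colony Optimization (ACO), such a theorem was proved by Neumann and Witt (2006). Their algorithm 1-ANT coincides with the (1+1) EA when the evaporation factor $\rho$ is at least $\rho^*=(n-2)/(3n-2)$. They also proved that the 1-ANT is efficient on OneMax for $\rho=\Omega(n^{-1+\epsilon})$ and inefficient for $\rho=O(n^{-1-\epsilon})$. Doerr and Johannsen (2007) refined the analysis of this transition, and Doerr, Neumann, Sudholt and Witt (2011) treated LeadingOnes and BinVal. The superpolynomial lower bounds in these papers concern $\rho=o(1/n)$. For ant systems that reinforce the best solution in every step, the fitness-level method has been carried over by waiting for the pheromones to reach their bounds (Gutjahr and Sebastiani, 2008; Neumann, Sudholt and Witt, 2009; Kötzing, Neumann, Sudholt and Wagner, 2011).

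These results leave room for a much stronger equivalence theorem. For constant $\rho$, the sampling probabilities of the 1-ANT differ from those of the (1+1) EA by only $O(1/n)$. After the first few iterations, they differ only on the bits changed by the last accepted step. One might expect that this cannot turn a polynomial runtime into an exponential one. In this paper, we show that it can, and we determine how much time it takes.

The answer depends on a number $\theta=\Theta((\rho^*-\rho)/(n\rho))$, which measures the extra probability of undoing a bit flip that has just been accepted. Suppose that $n^{-1/2}\le\rho<\rho^*$ and that the pheromones start at their bounds. A direct coupling keeps the two algorithms together for about $1/\theta$ iterations. We prove that their runtimes stay comparable for about $1/\theta^2$ iterations, on every function. The reason is that a flip and its reversal can be cancelled, which leaves a step that the (1+1) EA could have made itself.

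Our main result is an example showing that $1/\theta^2$ is the right limit, up to a factor $O(\log^{12}(1/\theta))$, provided that $\theta\ge 2^{-n^{1/26}}$. The example lets two counters race. The ratio of their speeds decreases strictly with $\theta$, so the outcome of the race reveals the evaporation factor. The function then leads either to the optimum or into a trap, according to a pattern that we may prescribe. If $\rho$ is bounded below by a positive constant, the example and the transfer of high-probability bounds both hold for the original initialization.

Races on long paths were used by Sudholt (2009) to show that memetic algorithms are sensitive to their parameters, and we borrow this design. Rajabi and Witt (2020) gave a function on which a constant factor in the mutation rate separates polynomial from exponential time. Kelley (2026) constructed functions whose optimal mutation rate can be tuned. In our setting, the effect to be detected is of order $1/n$ or far smaller, so even a slight dependence of the speeds on the current position could hide it. We remove this dependence by running the paths on parities of groups of bits.

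Section 2 describes the 1-ANT as a (1+1) EA with a short memory. Section 3 proves the transfer theorem. Section 4 presents the example, and we end with some conclusions. The appendix recalls the long paths that we use.

## 2 The Algorithm

We maximize $f\colon\{0,1\}^n\to\mathbb R$, where $n\ge3$. Like Doerr and Johannsen (2007), we rescale pheromone values to probabilities. Put

$$s:=\frac{1-\rho}{1-\rho+2n\rho}.$$

When a solution is accepted, the update of Neumann and Witt multiplies the probability of every bit value not used in that solution by $s$, subject to the lower bound $1/n$. Let $q_i$ be the probability that the next solution differs from the current best solution $x^*$ in bit $i$. The 1-ANT then reads as follows.

**Algorithm 1 (1-ANT)**

1. Choose $x^*$ uniformly at random. Set $q_i:=\max\{1/n,s/2\}$ for all $i$.
2. Choose a *flip set* $F$ that contains each $i$ independently with probability $q_i$. Obtain $x$ from $x^*$ by flipping the bits in $F$.
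3. If $f(x)\ge f(x^*)$, *accept*: set $x^*:=x$, set $q_i:=\max\{1/n,s(1-q_i)\}$ for $i\in F$, and set $q_i:=\max\{1/n,sq_i\}$ for $i\notin F$.
4. Go to 2.

The (1+1) EA is the same algorithm with $q_i=1/n$ throughout. The *optimization time* is the number of iterations until $x^*$ is optimal, where the initial solution is not counted. We call a state *saturated* if all $q_i$ equal $1/n$. A *saturated start* is a start in such a state. Its initial solution is uniform unless we specify it. For $\rho\ge1/5$ we have $s\le2/n$, so Step 1 is a saturated start.

Define $\theta=\theta(\rho):=\max\{0,\,s-1/(n-1)\}$. Then $\theta=0$ for $\rho\ge\rho^*$, and

$$\theta=\frac{(3n-2)(\rho^*-\rho)}{(n-1)(1-\rho+2n\rho)}\qquad\text{for }\rho\le\rho^*. \tag{1}$$

Since $ds/d\rho=-2n/(1-\rho+2n\rho)^2$, we also have

$$|\theta(\rho)-\theta(\rho')|\ge\frac{|\rho-\rho'|}{2n}\qquad\text{for }\rho,\rho'\le\rho^*. \tag{2}$$

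From now on, let $n^{-1/2}\le\rho\le1$. Then $s$, $\theta$ and all $q_i$ are at most $n^{-1/2}$. Write $q_i=1/n+(1-1/n)\varepsilon$, and call $\varepsilon$ the *excess* of bit $i$. The last accepted flip set is called the *memory*. At a saturated start, the memory is empty.

**Lemma 1** *After a saturated start, all bits outside the memory have excess $0$. A bit that has been flipped in exactly $c$ consecutive accepted iterations, up to and including the last one, has excess $\varepsilon_c$, where*

$$\varepsilon_0=0,\qquad \varepsilon_{c+1}=\theta-\Big(\theta+\frac1{n-1}\Big)\varepsilon_c .$$

*In particular, $\varepsilon_1=\theta$ and $0\le\varepsilon_c\le\theta$.*

**Proof:** Since $sq_i\le1/n$, an accepted iteration resets every unflipped bit to $q_i=1/n$. For a flipped bit with excess $\varepsilon$,

$$s(1-q_i)=\frac1n+\Big(1-\frac1n\Big)\Big(s-\frac1{n-1}-s\varepsilon\Big).$$

If $\theta=0$, this is at most $1/n$. Otherwise the last bracket equals $\theta-s\varepsilon$, which lies in $[0,\theta]$ by induction. $\square$

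We generate the flip sets as follows. In iteration $v$, draw a *mask* $M_v$ that contains each bit independently with probability $1/n$. Also draw independent uniform numbers $\xi_{v,i}\in[0,1]$. The pair $(v,i)$ is a *recall* if $\xi_{v,i}$ is smaller than the current excess of bit $i$. The flip set $F_v$ is the union of $M_v$ and the recalled bits. Without recalls, we obtain the (1+1) EA.

A *phase* lasts up to and including the next iteration with an empty flip set. The empty set is always accepted, so every phase ends in a saturated state with empty memory. We will use two observations about a phase that begins in such a state.

- Every recalled bit belongs to an earlier mask of the same phase.
- Count from the beginning of the phase. Let $\Lambda$ be the index of the second empty mask, and let $S:=|M_1|+\dots+|M_\Lambda|$. If at most one recall occurs up to iteration $\Lambda$, then the phase has ended by that iteration.

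Both $\Lambda$ and $S$ have exponentially decreasing tails, uniformly in $n$. To see this, consider more generally independent sets $M$ that contain each bit with probability $c/n\le1/2$, for a constant $c$. Such a set is empty with probability at least $e^{-2c}$, and $E(e^{\gamma|M|})\le\exp(c(e^\gamma-1))$. Hence $E(e^{\gamma|M|}\mathbf 1_{M\ne\emptyset})$ is bounded away from $1$ from below for a small constant $\gamma>0$. Summing a geometric series bounds an exponential moment of the total size up to the first empty set.

## 3 1-ANT and (1+1) EA Below the Threshold

Let $\mu_0:=(1-1/n)^n\ge1/4$. A mask equals a given set $F$ with probability $\mu(F)=\mu_0(n-1)^{-|F|}$. The *word* of a phase is its sequence $\omega=(F_1,\dots,F_\ell)$, $\ell\ge0$, of nonempty flip sets. For the (1+1) EA, it has the distribution

$$K(\omega)=\mu_0\prod_{j=1}^{\ell}\mu(F_j).$$

We associate a *reduced word* with each phase of the 1-ANT. Unless the phase contains exactly one recall, the word is left unchanged. Otherwise, let $(v,i)$ be the recall and let $u$ be the last accepted iteration before $v$. Then $i\in F_u\cap F_v$.

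- If iteration $v$ is rejected, delete $F_v$.
- If it is accepted, replace $F_u,\dots,F_v$ by the symmetric difference $F_u\triangle F_v$. If this set is empty, delete it as well.

When the (1+1) EA is fed the reduced word, it ends at the same search point as the 1-ANT. Indeed, the iterations strictly between $u$ and $v$ were rejected, and the combination of two accepted steps does not decrease $f$.

**Lemma 2** *Consider a phase from a saturated start at any point of any function. Let $\tilde K$ be the distribution of its reduced word. Then*

$$\sum_\omega\sqrt{K(\omega)\tilde K(\omega)}\ \ge\ 1-O(\theta^2),$$

*and the reduction shortens the word by $O(\theta)$ in expectation. The constants are absolute.*

**Proof:** Write $\tilde K=K_0+K_1+K_2$, according to whether the phase has no recall, one recall, or at least two.

By the two observations above, the first two recalls must occur among at most $\Lambda S$ pairs, and these pairs are determined by the masks. Hence

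$$\sum_\omega K_2(\omega)\le\theta^2E(\Lambda^2S^2)=O(\theta^2).$$

For the same reason, the expected shortening is at most $\theta E(\Lambda^2S)=O(\theta)$.

Fix $\omega=(F_1,\dots,F_\ell)$ and put $|\omega|:=\sum_j|F_j|$. A phase with this word offers at most $\ell|\omega|$ opportunities for a recall. Therefore

$$(1-\theta\ell|\omega|)K(\omega)\le K_0(\omega)\le K(\omega).$$

Next we bound $K_1(\omega)$. If only bit $i$ is recalled, a flip set $F\ni i$ arises from the masks $F$ and $F\setminus\{i\}$. Their total probability is $n\mu(F)$. So a phase has a given unreduced word $\omega'$ and a given single recall with probability at most $\theta nK(\omega')$. We sum this bound over all possibilities that reduce to $\omega$.

*Case 1: The iteration of the recall is rejected.* Then $\omega'$ arises from $\omega$ by inserting a set $F\ni i$. There are at most $\ell$ positions and at most $|\omega|$ choices for $i$. Since $\sum_{F\ni i}n\mu(F)=1$, the contribution is at most $\theta\ell|\omega|K(\omega)$.

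*Case 2: The iteration of the recall is accepted.* Let $F'$ and $F''$ be the two merged sets. Put $D:=F'\triangle F''$ and $I:=F'\cap F''$. Then

$$\mu(F')\mu(F'')=\mu_0\,\mu(D)\,(n-1)^{-2|I|}.$$

Given $D$ and $I$, there are $2^{|D|}$ choices for $(F',F'')$ and $|I|$ choices for the recalled bit. The possible sequences of nonempty sets between $F'$ and $F''$ have total weight at most $\sum_{j\ge0}(1-\mu_0)^j=1/\mu_0$. Moreover,

$$n\sum_{I\subseteq\{1,\dots,n\}}|I|\,(n-1)^{-2|I|}=\frac{n^2}{(n-1)^2}\Big(1+\frac1{(n-1)^2}\Big)^{n-1}\le4.$$

Including the factor $\theta n$, all segments that reduce to $D$ therefore have total weight at most $4\theta\,2^{|D|}\mu(D)$. Either $D$ is one of the sets $F_j$, or it is empty and was deleted at one of $\ell+1$ positions.

Altogether, $|K_0+K_1-K|\le\theta WK$, where

$$W(\omega):=\ell|\omega|+4(\ell+1)+4\sum_{j=1}^{\ell}2^{|F_j|}.$$

Under $K$, the length $\ell$ is geometric. Given $\ell$, the sets $F_j$ are independent and satisfy $E(4^{|F_j|})\le e^3/(1-\mu_0)$. Hence $\sum_\omega W^2K=O(1)$, and

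$$\sum_\omega\big(\sqrt{\tilde K}-\sqrt K\big)^2\le2\sum_\omega K_2+2\sum_\omega\frac{(K_0+K_1-K)^2}{K}=O(\theta^2).$$

The left-hand side equals $2-2\sum_\omega\sqrt{K\tilde K}$. $\square$

**Theorem 3** *There is an absolute constant $C$ with the following property. Let $\rho\ge n^{-1/2}$, and let $f$ and the initial point be arbitrary. Let $T'$ be the optimization time of the 1-ANT with a saturated start at this point, and let $T_{\rm EA}$ be that of the (1+1) EA from the same point. Then, for every integer $t\ge1$,*

$$\operatorname{Prob}(T'\le t)-C\theta\sqrt t\ \le\ \operatorname{Prob}(T_{\rm EA}\le t)\ \le\ \operatorname{Prob}(T'\le t+\sqrt t)+C\theta\sqrt t .$$

**Proof:** Feed the (1+1) EA the reduced words of the 1-ANT, each followed by the empty set. Let $T_{\rm red}$ be the resulting optimization time.

The starting point of a phase is determined by the earlier reduced words. So Lemma 2 applies to each reduced word conditionally on the earlier ones. Compare the joint distribution of the first $t$ reduced words with that of $t$ independent words drawn from $K$. Summing out the words from last to first shows that their Hellinger affinity, that is, the sum in Lemma 2 for these joint distributions, is $\mathcal H\ge1-O(t\theta^2)$. By the Cauchy–Schwarz inequality, their total variation distance is at most $\sqrt{1-\mathcal H^2}=O(\theta\sqrt t)$. The first $t$ words determine the first $t$ iterations. Hence

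$$|\operatorname{Prob}(T_{\rm red}\le t)-\operatorname{Prob}(T_{\rm EA}\le t)|=O(\theta\sqrt t).$$

The reduction never delays the first optimum. In particular, if the first of two merged steps reaches an optimum, so does the merged step. Thus $T_{\rm red}\le T'$, which gives the first inequality.

If $T_{\rm red}\le t$, then $T'$ exceeds $t$ by at most the total shortening of the first $t$ phases. This has expectation $O(\theta t)$. By Markov's inequality, it exceeds $\sqrt t$ with probability $O(\theta\sqrt t)$. This gives the second inequality. $\square$

For $\rho<1/5$, the original initialization need not be saturated. The next lemma shows that this does not affect high-probability statements as long as $\rho=\Omega(1)$.

**Lemma 4** *Fix $\rho_0>0$. Let $\rho\ge\rho_0$ and let $n$ be large. Let $T$ and $T'$ be the optimization times of the 1-ANT with the original and with the saturated start. There are constants $C,\gamma>0$, depending only on $\rho_0$, such that for all $f$ and all $t,u\ge0$,*

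$$\operatorname{Prob}(T'>t)\le C\operatorname{Prob}(T>t),\qquad \operatorname{Prob}(T'\le t)\le C\operatorname{Prob}(T\le t+1),$$

$$\operatorname{Prob}(T>t+u)\le C\operatorname{Prob}(T'>t)^\gamma+Ce^{-\gamma u},\qquad \operatorname{Prob}(T\le t)\le C\operatorname{Prob}(T'\le t)^\gamma .$$

**Proof:** We always have $q_i\le c/n$, where $c:=1/\rho_0$. With probability at least $e^{-2c}$, the first flip set is empty. This event is independent of the initial point $x^0$ and produces a saturated start at $x^0$. The first two inequalities follow.

For the other two, couple the flip sets so that they are contained in independent sets $M'_1,M'_2,\dots$ of rate $c/n$ that are also independent of $x^0$. Let $S'$ be the total size of these sets up to the first empty one. The first phase ends no later than this set. So its length exceeds $u$ with probability $O(e^{-\gamma u})$. Moreover, $E(2^{\gamma S'})=O(1)$ if $\gamma\le1$ is small enough.

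Given the sets $M'_v$, the end point $x^1$ of the first phase is one of at most $2^{S'}$ fixed translates of the uniform point $x^0$. Hence every $g\colon\{0,1\}^n\to[0,1]$ with average $\bar g$ satisfies

$$E(g(x^1))\le E\big(\min\{1,2^{S'}\bar g\}\big)\le E(2^{\gamma S'})\,\bar g^{\,\gamma}.$$

Apply this with $g(x)$ equal to the probability that a saturated start at $x$ needs more than $t$ iterations, and then with the complementary probability. $\square$

Theorem 3, averaged over the initial point, and Lemma 4 with $u=\sqrt t$ give the following result for the original 1-ANT.

**Corollary 5** *Let $\rho=\Omega(1)$, and let $t=t(n)\to\infty$ satisfy $\theta^2t\to0$. The latter holds whenever $t=o(n^2)$. On every sequence of functions, the 1-ANT and the (1+1) EA are related as follows.*

1. *If one of them finishes within $t$ iterations with probability $1-o(1)$, the other finishes within $t+2\sqrt t$ iterations with probability $1-o(1)$.*
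2. *If one of them needs more than $t+2\sqrt t$ iterations with probability $1-o(1)$, the other needs more than $t$ iterations with probability $1-o(1)$.*

## 4 1-ANT on a Race Function

We now construct a function that measures $\theta$. Throughout this section, $n$ is large, logarithms are binary, and $w$ is an integer with $\log n\le w\le n^{1/25}$. Put $k:=w^2$. We partition the bits into

- $k$ *A-groups* and $k$ *B-groups*, each consisting of $h:=\lfloor n/(6k)\rfloor$ bits,
- a set $Z$ of $m:=\lfloor n/3\rfloor$ bits, and
- the set $U$ of the remaining bits, so that $|U|\ge n/3$.

A flip set *toggles* a group if it contains an odd number of its bits.

### 4.1 The Speeds of Two Counters

We first study an *ideal race* between two counters $a,b\in\mathbb Z$. Number the groups of each kind modulo $k$. The step between $a$ and $a+1$ belongs to A-group $a\bmod k$. The step between $b$ and $b+1$ belongs to B-group $b\bmod k$.

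For $|\alpha|,|\beta|<k$, the *move* $(\alpha,\beta)$ *uses* the groups of the steps between $a$ and $a+\alpha$ and of those between $b$ and $b+\beta$. Different moves use different sets of groups. A flip set *proposes* a move if it avoids $U$ and toggles exactly the groups used by that move. It is accepted if and only if it proposes a move in

$$\mathcal A:=\{(\alpha,\beta):\ \alpha>0,\ \text{or }\alpha=0\text{ and }\beta\ge0\}.$$

In this case, the move is added to $(a,b)$. Thus $(a,b)$ is maximized lexicographically. Flip sets are generated as in Section 2. Lemma 1 and the observations on phases remain valid for this acceptance rule.

Call a phase *short* if it has at most $w$ iterations and its masks have total size less than $w/2$. Fewer than $w/2$ different bits are flipped during a short phase.

**Lemma 6** *On every function, and also in the ideal race, a phase with a saturated start is short with probability $1-2^{-\Omega(w)}$. In a short phase of the ideal race, all proposed counter values differ by less than $w/2$ from their values at the start of the phase.*

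**Proof:** By Chernoff bounds, the first $\lfloor w/8\rfloor$ masks have total size less than $w/2$ with probability $1-2^{-\Omega(w)}$. As long as the total size is below $w/2$, each iteration ends the phase with probability at least $\mu_0(1-\theta)^{w/2}\ge1/4$. This proves the first claim.

Moving a counter by $\ell$ in total, where $|\ell|\le2k$, changes the parities of $\min\{|\ell|,2k-|\ell|\}$ groups. By induction over the iterations, every proposal has $|\ell|<k+w/2$. Since fewer than $w/2$ parities have changed, it follows that $|\ell|<w/2$. $\square$

Consider first the race without recalls. A mask toggles the groups independently, each with probability $p=(1-(1-2/n)^h)/2$. Put

$$\lambda:=\frac p{1-p},\qquad \kappa:=(1-1/n)^{|U|}(1-p)^{2k}.$$

Then $\lambda=\Theta(1/k)$ and $\kappa=\Theta(1)$. We write $\simeq$ for equality up to a factor $1+O(\lambda)$. For example, $\lambda\simeq h/n$.

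A mask proposes $(\alpha,\beta)$ with probability exactly $\kappa\lambda^{|\alpha|+|\beta|}$. Hence it is accepted with probability $p_{\rm acc}\simeq\kappa$. The expected gains of the two counters in one iteration are $v_A\simeq\kappa\lambda$ and $v_B\simeq\kappa\lambda$. None of these quantities depends on $(a,b)$. With $r_0:=v_B/v_A\simeq1$, the potential

$$\Phi:=b-r_0a$$

therefore has drift exactly zero.

We describe the effect of a recall by two quantities. A *role* $g$ specifies a group by its kind and by its offset, modulo $k$, from the corresponding counter.

- Let $d(g)$ be the expected change of $\Phi$ caused by the flip set $M\triangle\{i\}$, where $M$ is a mask and $i$ lies in the group with role $g$.
- Let $\nu(g)$ be the expected number of bits of a mask in the group that has role $g$ *after* the move. Rejected masks count as zero.

A bit $i\in Z$ causes no drift, and bits of $U$ never enter the memory.

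**Lemma 7** *We have $\Psi:=\sum_g\nu(g)d(g)\simeq-\kappa^2\lambda^2$.*

**Proof:** Toggling $g$ once more multiplies the probability of a move by $1/\lambda$ if the move uses $g$, and by $\lambda$ otherwise. Since $\Phi$ has drift zero without this change,

$$d(g)=\kappa\Big(\frac1\lambda-\lambda\Big)\sum_{(\alpha,\beta)\in\mathcal A\text{ using }g}\lambda^{|\alpha|+|\beta|}(\beta-r_0\alpha). \tag{3}$$

Let $A^+$ and $B^+$ be the roles of the next forward steps, and let $A^-$ and $B^-$ be those of the next backward steps. No move in $\mathcal A$ uses $A^-$. For $A^+$, $B^+$ and $B^-$, the leading terms of (3) come from the moves $(1,0)$, $(0,1)$ and $(1,-1)$, respectively. Hence

$$d(A^-)=0,\qquad d(A^+)\simeq-\kappa,\qquad d(B^+)\simeq\kappa,\qquad d(B^-)\simeq-2\kappa\lambda .$$

A move that uses any other role has $|\alpha|+|\beta|\ge2$, and it uses $|\alpha|+|\beta|$ groups. By (3), the sum of $|d(g)|$ over all other roles is $O(\lambda)$.

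Let $Y$ be the number of bits of a mask in one group, and let $p'\simeq\lambda$ be the probability that a binomial variable with parameters $h-1$ and $1/n$ is odd. Here we used $1/h=O(\lambda)$. Then $E(Y\mathbf 1_{Y\text{ even}})=(h/n)p'$ and $E(Y\mathbf 1_{Y\text{ odd}})=(h/n)(1-p')$. Consequently,

$$E(Y\mid Y\text{ even})\simeq\lambda^2,\qquad E(Y\mid Y\text{ odd})\simeq1 .$$

Now consider the roles after an accepted move $(\alpha,\beta)$.

- The group with role $A^+$ has not been toggled. Hence $\nu(A^+)\simeq\kappa\lambda^2$.
- The group with role $B^+$ has been toggled if and only if $\beta<0$. Accepted moves of this kind have total probability $\simeq\kappa\lambda^2$. The untoggled case also contributes $\simeq\kappa\lambda^2$. Hence $\nu(B^+)\simeq2\kappa\lambda^2$.
- The group with role $B^-$ has been toggled if and only if $\beta>0$. Hence $\nu(B^-)\simeq\kappa\lambda$.
- A group whose role is not among the four named ones has been toggled only if $|\alpha|+|\beta|\ge2$. Hence $\nu(g)=O(\lambda^2)$ for these roles.

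Summing up, $\Psi=(-1+2-2)\kappa^2\lambda^2+O(\lambda^3)$. $\square$

We now allow recalls. By Lemma 1, the race depends on $\rho$ only through $\theta$. The *truncated gain* of a quantity in a phase is its change if the phase is short, and $0$ otherwise. Let $m_A(\theta)$ and $m_B(\theta)$ be the expected truncated gains of $a$ and $b$, and put

$$r(\theta):=m_B(\theta)/m_A(\theta).$$

**Lemma 8** *There are absolute constants $c_1,c_2>0$ such that, for all $0\le\theta\le\theta'\le n^{-1/2}$,*

$$m_A(\theta)\ge c_1/k,\qquad |r(\theta)|\le2,\qquad r(\theta)-r(\theta')\ge c_2(\theta'-\theta)/k .$$

**Proof:** Put $\Delta:=\theta'-\theta$. Since $\Delta$ may be much smaller than $\theta$, all errors in the comparison must be proportional to $\Delta$. The recursion of Lemma 1 gives

$$|\varepsilon_{c+1}(\theta')-\varepsilon_{c+1}(\theta)|\le\Delta+\Delta\theta+\Big(\theta'+\frac1{n-1}\Big)|\varepsilon_c(\theta')-\varepsilon_c(\theta)|.$$

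By induction, $|\varepsilon_c(\theta')-\varepsilon_c(\theta)|\le2\Delta$ for all $c$.

*Reduction to one recall.* Let $X(\theta)$ be the truncated gain of either $a$ or $\Phi$. By Lemma 6, $|X(\theta)|\le2w$. Run the phases for $\theta$ and $\theta'$ with the same masks and the same numbers $\xi_{v,i}$, and condition on the masks.

Call $(v,i)$ a *candidate* if $v\le w$, the bit $i$ lies in a mask before iteration $v$, and the masks before iteration $v$ have total size less than $w/2$. There are at most $w^2$ candidates. Their numbers $\xi_{v,i}$ determine $X(\theta)$ and $X(\theta')$. Call a candidate *low* if $\xi_{v,i}<\theta'$. If no candidate is low, then $X(\theta)=X(\theta')$.

Suppose that at least two candidates are low and that $X(\theta)\ne X(\theta')$. At the first difference between the two runs, the number of some candidate lies between $\varepsilon_c(\theta)$ and $\varepsilon_c(\theta')$ for some $c\le w$. In addition, another candidate is low. This has probability at most $w^2\cdot2w\Delta\cdot w^2\theta'$. So it contributes $O(\Delta w^6/\sqrt n)$ to $E(X(\theta')-X(\theta))$.

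Finally, suppose that $(v,i)$ is the only low candidate. Before iteration $v$, both runs agree with the run without recalls. Call $(v,i)$ *active* if the phase without recalls reaches iteration $v$ and has $i$ in its memory at that time. Only active candidates contribute. Let $X^0$ be the truncated gain without recalls, and let $X^{v,i}$ be the truncated gain when $(v,i)$ is the only recall. The contribution of an active candidate is

$$\big(1-O(w^2\theta')\big)\,\big(\varepsilon_c(\theta')-\varepsilon_c(\theta)\big)\,\big(X^{v,i}-X^0\big).$$

The first factor is the probability that no other candidate is low, and $c\ge1$ is determined by the masks. If the first $w$ masks are pairwise disjoint, then $c=1$ and the second factor equals $\Delta$. They fail to be disjoint with probability at most $w^2/n$. Averaging over the masks gives

$$E(X(\theta'))-E(X(\theta))=\Delta\big(G+O(w^6/\sqrt n)\big),\qquad G:=E\Big(\sum_{\text{active candidates }(v,i)}(X^{v,i}-X^0)\Big). \tag{4}$$

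*Computation of $G$.* Extend the sum to all active pairs and remove the truncation from the gains. This changes nothing if $\Lambda\le w$ and $S<w/2$. Both versions of the sum are $O(\Lambda S(S+1))$ in absolute value, because a phase with at most one recall has flip sets of total size at most $S+1$. By the exponential tails of $\Lambda$ and $S$, we have $G=O(1)$, and the modification changes $G$ by at most $2^{-\Omega(w)}$.

Now consider the modified sum for $\Phi$. Whether $(v,i)$ is active is determined by the masks before iteration $v$. Given these masks, Wald's identity shows that the run without recalls has expected further gain zero. The run with the recall has expected gain zero after iteration $v$. In iteration $v$ itself, its expected gain is $d(g)+O(k/n)$, where $g$ is the role of the group of $i$, and $d(g)$ is read as $0$ for $i\in Z$. The error term arises because $M_v\cup\{i\}$ differs from $M_v\triangle\{i\}$ with probability $1/n$.

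Without recalls, a phase has $1/\mu_0$ iterations in expectation. An accepted nonempty mask remains the memory for $1/p_{\rm acc}$ iterations in expectation. All these iterations belong to the phase, and the roles do not change in the meantime. Hence, for $\Phi$,

$$G=\frac{\Psi}{\mu_0\,p_{\rm acc}}+O(k/n)\pm2^{-\Omega(w)} .$$

By Lemma 7, this is $-\Theta(1/k^2)$. Since $w\le n^{1/25}$, the term $w^6/\sqrt n$ in (4) is $o(1/k^2)$. With $\varphi:=m_B-r_0m_A$, we obtain

$$\varphi(\theta)-\varphi(\theta')=\Theta(\Delta/k^2),\qquad |m_A(\theta')-m_A(\theta)|=O(\Delta). \tag{5}$$

*Conclusion.* Wald's identity gives $m_A(0)=v_A/\mu_0\pm2^{-\Omega(w)}$ and $|\varphi(0)|\le2^{-\Omega(w)}$. By (5), it follows that $m_A(\theta)=\Theta(1/k)$ and $|\varphi(\theta)|=o(1/k^3)$ for all $\theta\le n^{-1/2}$. Thus $r=r_0+\varphi/m_A=1+o(1)$, and

$$r(\theta)-r(\theta')=\frac{\varphi(\theta)-\varphi(\theta')}{m_A(\theta')}+\varphi(\theta)\,\frac{m_A(\theta')-m_A(\theta)}{m_A(\theta)\,m_A(\theta')}=\Theta(\Delta/k)+o(\Delta/k).\qquad\square$$

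### 4.2 Polynomial and Exponential Runtimes

To store the counters in the search point, we use long paths. Lemma 11 in the appendix provides points $P_a\in\{0,1\}^k$ for $|a|\le2^w$ such that $P_0=0^k$, consecutive points are Hamming neighbors, and the Hamming distances satisfy

$$H(P_a,P_{a'})\ge\min\{|a-a'|,\,w\}. \tag{6}$$

In particular, any $w$ consecutive steps of the path change different coordinates.

**Theorem 9** *There is an absolute constant $C$ such that the following holds for large $n$. Let $0<\delta\le n^{-1/2}$, and let $w$ be an integer with $C\log(1/\delta)\le w\le n^{1/25}$. Let $R_+,R_-\subseteq[n^{-1/2},1]$ satisfy*

$$|\theta(\rho)-\theta(\rho')|\ge\delta\qquad\text{for all }\rho\in R_+,\ \rho'\in R_- .$$

*Then there is a function $f$ with a unique optimum such that, for each $\rho\in R_+\cup R_-$, the 1-ANT with a saturated start has, with probability $1-2^{-\Omega(w)}$, optimization time*

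$$O(w^{12}/\delta^2)\quad\text{if }\rho\in R_+,\qquad\qquad n^{\Omega(n)}\quad\text{if }\rho\in R_- .$$

*For every fixed $\rho_0>0$, the same holds with the original initialization for those $\rho$ that are at least $\rho_0$. The constant in the failure probability then depends on $\rho_0$.*

**Proof:** We take $C\ge2$, so that $w\ge\log n$. For a large constant $C_1$, put

$$N:=\lceil C_1w^{11}/\delta^2\rceil,\qquad L:=\lfloor c_1N/(2k)\rfloor,\qquad\sigma:=w\sqrt{wN}.$$

The race will end when $a$ reaches $L$. The verdict will be read from the sets

$$J_\pm:=\{b\in\mathbb Z:\ |b-r(\theta(\rho))L|\le4\sigma\text{ for some }\rho\in R_\pm\}.$$

We have $\delta L/(k\sigma)=\Theta(\delta\sqrt N/w^{11/2})=\Theta(\sqrt{C_1})$. Choose $C_1$ so that $c_2\delta L/k\ge9\sigma$. By Lemma 8, the distance between $J_+$ and $J_-$ is then at least $\sigma>w$. Note also that $w^4=o(\sigma)$, $\sigma=o(L)$ and $nw=O(N)$.

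*The function.* Let $y(x)\in\{0,1\}^{2k}$ list the parities of the A-groups and the B-groups. Let $|\cdot|$ count ones. We say that $x$ has *position* $(a,b)$ if all bits of $U$ are $1$ and $y(x)=(P_a,P_b)$. Each point receives a stage and a value from the first row of the following table that applies to it.

| Stage | Condition | Value |
|---|---|---|
| 6 | $x_Z=1^m$ | $\lvert x\rvert$ |
| 5 | $x_Z=0^m$ | $0$ |
| 4 | position $(a,b)$ with $a\ge L$ and $b\in J_+\cup J_-$ | $\lvert x_Z\rvert$ if $b\in J_+$, and $-\lvert x_Z\rvert$ if $b\in J_-$ |
| 3 | position $(a,b)$ with $a<L$ | $(a,b)$, ordered lexicographically |
| 2 | $y(x)=0^{2k}$ | $\lvert x_U\rvert$ |
| 1 | otherwise | $-\lvert y(x)\rvert$ |

Let $f$ order the points first by stage and then by value. Its unique optimum is $1^n$.

*Two kinds of failure.* Fix $\rho\in R_+\cup R_-$. We follow the run for $O(N)$ phases. For any given constant $\eta>0$, we have $N\le2^{\eta w}$ if $C$ is large enough. By Lemma 6, we can therefore choose $C$ so that all these phases are short with probability $1-2^{-\Omega(w)}$, and so that $wN=o(2^w)$. A phase that is not short counts as a failure.

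If a function ignores some bits, then neither the flip sets nor the acceptance decisions depend on the initial values of these bits. So these bits are uniformly distributed in every constructed solution. We use this twice.

- Up to the construction of the first solution outside Stage 1, the run agrees with a run on $-|y(x)|$, which ignores $U$.
- Up to the construction of the first solution in Stage 4 or higher, the run agrees with a run on a function $f'$ that ignores $Z$. We obtain $f'$ by deleting the rows for Stages 5 and 6 and making the value in Stage 4 constant.

It counts as a failure if a solution of the first period, including its last solution, has only ones in $U$. It also counts as a failure if a solution of the second period, including its last solution, violates $m/3\le|x_Z|\le2m/3$. Within $2^w$ iterations, these events have probability at most $2^w\cdot2^{-\Omega(n)}$.

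In the following, we describe the run in the absence of failures and add up all failure probabilities.

*Stages 1 and 2.* The first iteration of every phase is a step of the (1+1) EA. In Stage 1, it flips a single bit, lying in a group of odd parity, with probability $\Omega(1/k)$. So Stage 1 is left within $O(k^2)$ phases with probability $1-2^{-\Omega(k)}$. The next stage reached is Stage 2.

If $U$ contains $j$ zeros in Stage 2, a phase reduces $j$ or leaves the stage with probability at least $j/(en)$. The number $j$ never increases. Setting $j:=0$ once the stage is left, its expectation shrinks by a factor $1-1/(en)$ per phase. Hence the stage is left within $O(nw)$ phases with probability at least $1-e^{-w}$. We call this the OneMax argument.

The phase in which Stage 2 is left is short. By (6), it ends in Stage 3, at a position with $|a|,|b|<w/2$.

*Stage 3.* A short phase changes each counter by less than $w/2$. Since $wN=o(2^w)$, the counters stay far from the ends of the path.

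Consider a phase on $f'$ that starts at $(a,b)$ with $a<L-w$. The steps of the path from $a-\lfloor w/2\rfloor$ to $a+\lfloor w/2\rfloor$ belong to different groups, and the same holds for $b$. All groups have equal size. We may therefore rename the groups so that these steps belong to the same groups as in the ideal race.

Use the same masks and numbers $\xi_{v,i}$ in both processes. Until the phase ends or ceases to be short, (6) and Lemma 6 show that the only positions that can be proposed in either process lie within distance less than $w/2$ of $(a,b)$ in both coordinates. Thus both processes accept the same flip sets and make the same moves. The pairs of truncated gains in successive phases are therefore independent and distributed as in the ideal race. When this part of the run ends, we extend their sequence by independent copies.

The truncated gains lie in $[-w/2,w/2]$. By Hoeffding's inequality, with probability at least $1-4Ne^{-2w}$, the sums of the first $j$ gains differ from $jm_A$ and $jm_B$ by at most $\sigma$, for all $j\le N$. Since $Nm_A\ge2L$, there is then a first phase, among these $N$, that ends with $a\ge L-w$. At its end, $a<L$. Using $m_B=rm_A$ and $|r|\le2$, we obtain

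$$|b-r(\theta)L|\le3\sigma+O(w).$$

During the next $O(wk)$ phases, $b$ changes by $O(w^4)=o(\sigma)$. So $b$ stays in $J_+$ if $\rho\in R_+$, and in $J_-$ if $\rho\in R_-$. As long as the run is in Stage 3, the counter $a$ does not decrease, and each of these phases increases it with probability $\Omega(1/k)$. By Chernoff bounds, Stage 4 is reached within $O(wk)$ phases with probability $1-2^{-\Omega(w)}$.

*Stages 4 to 6.* By (6), a short phase cannot move between $J_+$ and $J_-$. Hence the distance of $x_Z$ from its target never increases in Stage 4. The target is $1^m$ if $\rho\in R_+$ and $0^m$ if $\rho\in R_-$. The opposite string stays at distance at least $m/3>w$, so it is not constructed. By the OneMax argument, the target is reached within $O(nw)$ phases with probability at least $1-e^{-w}$.

If $\rho\in R_+$, the run is now in Stage 6. A last application of the OneMax argument yields the optimum. We have used $O(N)$ short phases, which is $O(w^{12}/\delta^2)$ iterations.

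If $\rho\in R_-$, the run is in Stage 5. To leave it, all $m$ bits of $Z$ must flip at once. Since $q_i\le n^{-1/2}$, this happens within $n^{m/4}$ iterations with probability at most $n^{-m/4}$.

The failure probabilities sum to $2^{-\Omega(w)}$. The claim for the original initialization follows from the last two inequalities of Lemma 4, with $u=w$. $\square$

The (1+1) EA is the 1-ANT with $\rho=1$, for which $\theta=0$. Suppose that $\rho\ge n^{-1/2}$ and $\theta(\rho)\ge2^{-n^{1/26}}$. Apply Theorem 9 to the sets $\{1\}$ and $\{\rho\}$, in either order, with $\delta=\theta(\rho)$ and $w=\lceil C\log(1/\delta)\rceil$. This shows that the range $t=o(1/\theta^2)$ in which Theorem 3 has error $o(1)$ is optimal up to a factor $O(\log^{12}(1/\theta))$. For the original 1-ANT, we obtain the following statements.

**Corollary 10** *Fix $\rho_0>0$ and $c>0$, and let $n$ be large.*

1. *Let $\rho_0\le\rho\le\rho^*-n^{-c}$. There is a function on which the (1+1) EA takes polynomial time and the 1-ANT takes time $n^{\Omega(n)}$, each with probability $1-2^{-n^{\Omega(1)}}$. There is another function on which the roles are reversed.*
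2. *If $\rho\in(0,1/3)$ is constant, both separations can be achieved with time $O(n^2\log^{12}n)$ for the faster algorithm and with probability $1-n^{-c}$. Neither can be achieved with time $o(n^2)$ and probability $1-o(1)$.*
3. *Let $R_+,R_-\subseteq[\rho_0,\rho^*]$ have distance at least $n^{-c}$. There is a function on which the 1-ANT takes polynomial time for each $\rho\in R_+$ and time $n^{\Omega(n)}$ for each $\rho\in R_-$, with probability $1-2^{-n^{\Omega(1)}}$.*

**Proof:** For the first and third claims, use (2) and apply Theorem 9 with $\delta=n^{-c-1}/2$ and $w=\lfloor n^{1/25}\rfloor$. For the second claim, (1) gives $\theta=\Theta(1/n)$. Take $\delta=\theta$ and let $w$ be a sufficiently large multiple of $\lceil\log n\rceil$. The impossibility statement follows from Corollary 5. $\square$

## Conclusions

The threshold $(n-2)/(3n-2)$ of Neumann and Witt cannot be lowered by any inverse-polynomial amount if all polynomial runtime bounds are to transfer. Between any positive constant and this threshold, the efficient evaporation factors can form an arbitrary pattern at inverse-polynomial resolution. Nevertheless, the equivalence survives for a limited time. For constant $\rho<1/3$, this time is $n^2$ up to a polylogarithmic factor.

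We have not tried to optimize the exponent of the logarithm, and we do not know whether this factor can be removed. Our statements concern runtimes that are attained with high probability, and we make no claim that expected runtimes transfer.

## References

Doerr, B. and Johannsen, D. (2007). Refined runtime analysis of a basic ant colony optimization algorithm. In *Proceedings of the IEEE Congress on Evolutionary Computation (CEC 2007)*, 501–507.

Doerr, B., Neumann, F., Sudholt, D., and Witt, C. (2011). Runtime analysis of the 1-ANT ant colony optimizer. *Theoretical Computer Science*, **412**, 1629–1644.

Gutjahr, W. J. and Sebastiani, G. (2008). Runtime analysis of ant colony optimization with best-so-far reinforcement. *Methodology and Computing in Applied Probability*, **10**, 409–433.

Horn, J., Goldberg, D. E., and Deb, K. (1994). Long path problems. In *Parallel Problem Solving from Nature (PPSN III)*, 149–158. Springer.

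Kelley, A. J. (2026). All mutation rates $c/n$ for the (1+1) evolutionary algorithm. arXiv:2602.23573.

Kötzing, T., Neumann, F., Sudholt, D., and Wagner, M. (2011). Simple max-min ant systems and the optimization of linear pseudo-Boolean functions. In *Foundations of Genetic Algorithms (FOGA 2011)*. arXiv:1007.4707.

Neumann, F., Sudholt, D., and Witt, C. (2009). Analysis of different MMAS ACO algorithms on unimodal functions and plateaus. *Swarm Intelligence*, **3**, 35–68.

Neumann, F. and Witt, C. (2006). Runtime analysis of a simple ant colony optimization algorithm. Manuscript of February 14, 2006. A later version is ECCC Report TR06-084.

Rajabi, A. and Witt, C. (2020). Self-adjusting evolutionary algorithms for multimodal optimization. arXiv:2004.03266.

Rudolph, G. (1996). How mutation and selection solve long path problems in polynomial expected time. *Evolutionary Computation*, **4**(2), 195–205.

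Sudholt, D. (2009). The impact of parametrization in memetic evolutionary algorithms. *Theoretical Computer Science*, **410**, 2511–2528.

## A Appendix

### Long Paths

Long paths go back to Horn, Goldberg and Deb (1994) and Rudolph (1996). We use the variant of Sudholt (2009) and include the short proof for completeness.

**Lemma 11** *Let $w\ge3$ and $k=w^2$. There is a path $(P_a)_{|a|\le2^w}$ of Hamming neighbors in $\{0,1\}^k$ that satisfies $P_0=0^k$ and (6).*

**Proof:** Let $Q_0$ consist of the empty string. The path $Q_{j+1}$ has three parts. First, it traverses $Q_j$ with the prefix $0^w$. Then it changes the prefix to $1^w$, one bit at a time. Finally, it traverses $Q_j$ backwards with the prefix $1^w$. Thus $Q_j$ lies in $\{0,1\}^{jw}$ and has $w(2^j-1)$ steps.

We prove (6) by induction on $j$. It holds within each of the three parts. A point of the first part and a point of the third part differ in all $w$ prefix bits. Now take one point in the middle part and one in an outer part, lying $\ell_1$ and $\ell_2$ steps from the junction of these parts. Their Hamming distance is at least $\ell_1+\min\{\ell_2,w\}\ge\min\{\ell_1+\ell_2,w\}$.

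The path $Q_w$ has at least $2^{w+1}$ steps. Take a subpath with exactly this many steps, number its points from the middle, and translate it so that the middle point becomes $0^k$. $\square$
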